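# A PONCELET PORISM FOR SPARSE NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hoyer's sparse non-negative matrix factorization (sNMF) prescribes one sparseness for the columns of the mixing matrix and another for the sources. We ask what the two constraints determine together. For data of rank $n\ge3$ we solve the constraint equations completely. Depending on an explicit spectral index, their solution set is empty, diffeomorphic to $O(n-1)$, or diffeomorphic to $O(n-1)\times S^{n(n-3)/2-1}$. The exact sNMF solutions are the non-negative points of this manifold. Hence no solution with positive entries is locally unique, even for $n=3$, where there are as many equations as unknowns. The cause is Poncelet's porism, and we show that this failure characterizes Hoyer's measure among symmetric analytic sparseness measures with connected regular level sets. In every dimension we also determine the space of simplices inscribed in one ellipsoid and circumscribed about another.

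## 1. INTRODUCTION

For non-negative matrix factorization (NMF), sufficient conditions for uniqueness [5], necessary conditions [6] and results on the topology of the solution set [7] are available. Much less is known about Hoyer's sNMF [4], which fixes the sparseness of both factors. Theis, Stadlthanner and Tanaka [9] keep only one of the two constraints. They prove uniqueness for two sources and in some other restricted cases, and they expect the remaining indeterminacies to occur only for $n>3$ and to have measure zero. To our knowledge, the interaction of the two constraints has not been studied. Which pairs of sparseness levels are compatible with given data, and which factorizations remain when both are imposed?

In section 2 we solve the equations of the model, disregarding only the signs of the entries, theorem 2.6. This is equivalent to a problem on simplices between two ellipsoids, corollary 2.10. In section 3 we restore the signs. We obtain existence conditions and show that every positive solution lies in a continuum of solutions, theorem 3.3. We then prove that for three sources other sparseness measures do give local uniqueness almost everywhere, theorem 3.5.

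The closest earlier work is geometric, and we describe it in terms of the index $\tau$ defined below. Gibson, Saldanha and Tomei [3, theorem 3] show for concentric ellipsoids that no simplex fits between them if $\tau>1$, and that the fitting simplices form an orthogonal group if $\tau=1$. After a change of coordinates, these are cases (i) and (ii) of theorem 2.6. Drozdov [2] proves Egan's inequality for two spheres, whose sufficiency is due to Egan. He uses the Lorentz singular value decomposition [10] and a trace argument, as we do in section 2.1. For $n=4$, the condition $\tau\le1$ is the separability criterion for two qubits [1], and existence follows from Wootters' decomposition [11]. Our geometric contribution is the generic case $\tau<1$ with all incidences and tangencies imposed: we prove existence, find the diffeomorphism type and establish a porism in every dimension.

## 2. THE SPARSENESS EQUATIONS

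The sparseness of $x\in\mathbb R^N\setminus\{0\}$ is $\sigma(x)=(\sqrt N-\|x\|_1/\|x\|_2)/(\sqrt N-1)$. Throughout, $X$ is an $m\times T$ matrix of rank $n\ge3$, we put $d:=n-1$, and $\sigma_W,\sigma_H\in(0,1)$ are fixed. Exact sNMF asks for

$$X=WH=\sum_{i=1}^n w_ih_i^\top,\qquad w_i,h_i\ge0,\quad \sigma(w_i)=\sigma_W,\quad\sigma(h_i)=\sigma_H. \tag{1}$$

Let $e$ denote the vector of ones, and set

$$\kappa_W:=\big(\sqrt m-\sigma_W(\sqrt m-1)\big)^2\in(1,m),\qquad L_W:=\kappa_W^{-1}ee^\top-I .$$

Define $\kappa_H$ and $L_H$ in the same way on $\mathbb R^T$. Each of these matrices has one positive eigenvalue, and all others are negative. We write $[x,y]:=x^\top Ly$ for either form.

Call $x$ *causal* if $e^\top x>0$ and $[x,x]\ge0$. A causal vector is *null* if $[x,x]=0$ and *timelike* otherwise. A nonzero vector $x\geq 0$ has the prescribed sparseness exactly when it is null.

If $a$ is timelike with $[a,a]=1$, then $-[\cdot,\cdot]$ is a Euclidean scalar product on $a^\perp:=\{u:[a,u]=0\}$. The causal vectors are the vectors $\alpha(a+u)$ with $\alpha>0$ and $u\in a^\perp$ of length at most 1, and length 1 gives the null vectors. In particular, $[x,y]>0$ for linearly independent causal vectors.

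**Definition 2.1.** *A* signed solution *is a factorization $X=\sum_{i=1}^n w_ih_i^\top$ with all $w_i$ and $h_i$ null. Let $\mathcal S(X)$ be the set of signed solutions scaled to $e^\top h_i=1$, and let $\mathcal S_+(X)$ be the subset with $W,H\ge0$.*

Thus $\mathcal S_+(X)$ is the solution set of (1) modulo scaling. We do not divide by permutations.

### 2.1 The index

Let $\eta:=\operatorname{diag}(1,-1,\dots,-1)\in\mathbb R^{n\times n}$.

**Definition 2.2.** *$X$ is* admissible *if*

$$X=\sum_{k=0}^d s_ka_kb_k^\top,\qquad s_k>0,\qquad [a_k,a_l]=[b_k,b_l]=\eta_{kl}, \tag{2}$$

*with $a_0$ and $b_0$ timelike. Its* index *is then $\tau:=(s_1+\dots+s_d)/s_0$.*

The $s_k^2$ are the nonzero eigenvalues of

$$K:=XL_HX^\top L_W,$$

with eigenvectors $a_k$. The matrix $K$ is self-adjoint for $L_W$, and two timelike vectors are never orthogonal. So $s_0^2$ is the only eigenvalue with a timelike eigenvector, and $\tau$ is well defined. Admissibility can also be read off from the eigenvectors of $K$:

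**Lemma 2.3.** *$X$ is admissible if and only if $K$ has a timelike eigenvector $a$ with positive eigenvalue such that $X^\top L_Wa$ is timelike.*

*Proof.* Given (2), take $a=a_0$. Conversely, scale $a$ to $[a,a]=1$, write $Ka=s_0^2a$ with $s_0>0$, and put $b:=X^\top L_Wa/s_0$. Then $[b,b]=1$ and $XL_Hb=s_0a$. Hence $X-s_0ab^\top$ has its columns in $a^\perp$ and its rows in $b^\perp$. Its singular value decomposition in these Euclidean spaces gives (2). □

For a factorization $X=WH$ we use the Gram matrices $C:=W^\top L_WW$ and $G:=HL_HH^\top$.

**Lemma 2.4.** *If $X=\sum_{i=1}^nw_ih_i^\top$ with causal vectors, then $X$ is admissible and $\tau\le1$. If one of the vectors is timelike, then $\tau<1$.*

*Proof.* Both $C$ and $G$ are non-negative with positive off-diagonal entries. Since $n\ge3$, all entries of $GC$ are positive. By Perron's theorem, $GCx=\rho x$ for some $x>0$ and $\rho>0$. The vectors $a:=Wx$ and $X^\top L_Wa=H^\top Cx$ are positive combinations of independent causal vectors, so they are timelike. As $Ka=WGCx=\rho a$, lemma 2.3 applies.

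The $w_i$ lie in the column space of $X$ and the $h_i$ in its row space. So we can write

$$w_i=\alpha_i\Big(a_0+\sum_{k=1}^du_{ik}a_k\Big),\qquad h_i=\beta_i\Big(b_0+\sum_{k=1}^dv_{ik}b_k\Big)$$

with $\alpha_i,\beta_i>0$ and $u_i,v_i$ in the unit ball of $\mathbb R^d$. Put $\omega_i:=\alpha_i\beta_i/s_0$, $\hat u:=(1,u^\top)^\top$ and $A:=\operatorname{diag}(s_1,\dots,s_d)/s_0$. Then $X=WH$ becomes

$$\sum_{i=1}^n\omega_i\hat u_i\hat v_i^\top=\operatorname{diag}(1,A). \tag{3}$$

Therefore $\sum\omega_i=1$ and $\tau=\operatorname{tr}A=\sum\omega_i\langle u_i,v_i\rangle\le1$. Equality holds exactly when $u_i=v_i$ is a unit vector for every $i$. □

**Lemma 2.5.** *Given a signed solution, $\tau=1$ if and only if $C=DGD$ for a positive diagonal matrix $D$. For $n=3$ this always holds.*

*Proof.* If $\tau=1$, then $u_i=v_i$, and $D=\operatorname{diag}(\alpha_i/\beta_i)$ works.

Conversely, let $C=DGD$. The nonzero eigenvalues of $K=WGW^\top L_W$ are those of $GC=(GD)^2$. The matrix $GD$ is similar to $D^{1/2}GD^{1/2}$, which is congruent to $\eta$ and has zero diagonal. So its eigenvalues are $t_0,-t_1,\dots,-t_d$ with $t_k>0$ and $t_0=t_1+\dots+t_d$. The $t_k$ are the $s_k$ in some order, and $s_0$ is the largest because $\tau\le1$. Hence $t_0=s_0$ and $\tau=1$.

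For $n=3$ put $r_{ij}:=C_{ij}/G_{ij}>0$ for $i\ne j$, and take $D_{ii}:=(r_{ij}r_{ik}/r_{jk})^{1/2}$, where $\{i,j,k\}=\{1,2,3\}$. □

For null vectors of Euclidean length 1 we have $[h_j,h_k]=1-\langle h_j,h_k\rangle$, the quantity that appears in [9, lemma 3.2]. So $\tau=1$ holds, for example, if the sources are equiangular and the mixing columns are equiangular.

### 2.2 The solution set

**Theorem 2.6 (Solution set).** *If $X$ is not admissible, then $\mathcal S(X)=\varnothing$. For admissible $X$ the following holds.*

*(i) If $\tau>1$, then $\mathcal S(X)=\varnothing$.*

*(ii) If $\tau=1$, then $\mathcal S(X)$ is a manifold diffeomorphic to $O(n-1)$.*

*(iii) If $\tau<1$, then $\mathcal S(X)=\varnothing$ for $n=3$. For $n\ge4$ it is a manifold of dimension $n(n-3)$, diffeomorphic to*

$$O(n-1)\times S^{\,n(n-3)/2-1}.$$

*(iv) If $\mathcal S(X)\ne\varnothing$, then each map $(W,H)\mapsto h_i$ is a submersion onto the whole $(n-2)$-sphere of null vectors $h$ with $e^\top h=1$ in the row space of $X$.*

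Part (iv) is the porism: once there is one signed solution, every null vector of the row space is, up to scale, a source in some signed solution. The other $2n-1$ sparseness constraints place no restriction on a single source.

The idea of the proof is to show that the solution set cannot change its shape unless $\tau$ crosses 1, and then to compute it in one symmetric case. Let $\Phi$ be the left hand side of (3), regarded as a map on $((0,\infty)\times S^{d-1}\times S^{d-1})^n$. For a positive diagonal matrix $A$ put

$$\mathcal B(A):=\Phi^{-1}(\operatorname{diag}(1,A)).$$

The coordinates from the proof of lemma 2.4 identify $\mathcal S(X)$ with $\mathcal B(A)$. Every such $A$ arises from an admissible matrix, so lemma 2.5 applies to all $\mathcal B(A)$. Its condition is invariant under scaling, so we may use $C_{ij}=\hat u_i^\top\eta\hat u_j$ and $G_{ij}=\hat v_i^\top\eta\hat v_j$.

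The map $\Phi$ is proper over the invertible matrices. Indeed, $\sum\omega_i$ is an entry of $\Phi$, and if some $\omega_i$ tends to zero, then every limit of $\Phi$ is singular.

**Lemma 2.7.** *Let $\operatorname{tr}A<1$. At each point of $\mathcal B(A)$ the differential of $\Phi$ is onto $\mathbb R^{n\times n}$, even if $v_1$ is held fixed.*

*Proof.* Assume that $Z\ne0$ is orthogonal to the image. Varying $\omega_i$ and $u_i$ moves $\omega_i\hat u_i$ in all directions $\xi$ with $\xi^\top\eta\hat u_i=0$. The same holds for $\omega_j\hat v_j$ if $j\geq2$. So there are scalars with

$$Z\hat v_i=\mu_i\eta\hat u_i\quad(i\ge1),\qquad Z^\top\hat u_j=\lambda_j\eta\hat v_j\quad(j\ge2).$$

Evaluating $\hat u_j^\top Z\hat v_i$ in both ways gives

$$\mu_iC_{ij}=\lambda_jG_{ij}\qquad(j\ge2,\ i\ne j), \tag{4}$$

where $C_{ij},G_{ij}>0$. Taking $i=1$ shows that all $\lambda_j$ have the sign of $\mu_1$. Taking $j\notin\{1,i\}$ shows the same for all $\mu_i$. This sign is not zero, because the $\hat v_i$ form a basis, so we may assume that it is positive.

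For distinct $i,j\ge2$, equation (4) yields $\lambda_j/\mu_i=\lambda_i/\mu_j$. Hence $\lambda_j\mu_j$ is a constant $c>0$. Every pair of distinct indices contains one that is at least 2, so $C_{ij}=cG_{ij}/(\mu_i\mu_j)$ for all $i\ne j$. Lemma 2.5 now gives $\operatorname{tr}A=1$, a contradiction. □

If $\operatorname{tr}A=1$, then $u_i=v_i$ on $\mathcal B(A)$. In this case $\mathcal B(A)$ is a fibre of the map $\Psi:=\sum_i\omega_i\hat u_i\hat u_i^\top$, which is likewise proper over the invertible matrices.

**Lemma 2.8.** *Wherever $\Psi$ is an invertible matrix, its differential is onto the space of symmetric matrices $S$ with $\operatorname{tr}(\eta S)=0$, even if $u_1$ is held fixed.*

*Proof.* The values of $\Psi$ lie in this space. Let a symmetric $Z$ be orthogonal to the image of the differential. As before, $Z\hat u_j=\lambda_j\eta\hat u_j$ for $j\ge2$, and varying $\omega_1$ gives $\hat u_1^\top Z\hat u_1=0$. By symmetry, $\lambda_iC_{ij}=\lambda_jC_{ij}$ for $i,j\geq2$, so all $\lambda_j$ equal one number $\lambda$. The form $Z-\lambda\eta$ then vanishes on all pairs from the basis $(\hat u_i)$, so $Z=\lambda\eta$. □

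**Lemma 2.9.** *$\mathcal B(I/d)$ is diffeomorphic to $O(d)$. If $n\ge4$ and $\theta<1/d$ is close enough to $1/d$, then $\mathcal B(\theta I)$ is diffeomorphic to $O(d)\times S^{n(n-3)/2-1}$.*

*Proof.* Let $0<\theta\le1/d$ and $q_i:=\sqrt{\omega_i}$. Let $E$ and $F$ be the $n\times n$ matrices with rows $q_i(1,u_i^\top/\sqrt\theta)$ and $q_i(1,v_i^\top/\sqrt\theta)$. For $A=\theta I$, equation (3) reads $E^\top F=I$. So $\mathcal B(\theta I)$ is the set of invertible $F$ with two properties:

- $F$ and $F^{-\top}$ have the same first column $q>0$;
- the $i$-th rows of both have squared length $(1+1/\theta)q_i^2$.

Use the polar decomposition $F=\exp(Y/2)Q$, with $Y$ symmetric and $Q$ orthogonal. Then $F^{-\top}=\exp(-Y/2)Q$. The first columns agree exactly when $Y$ annihilates the first column of $Q$, which then equals $q$. The squared row lengths are the diagonal entries of $\exp(\pm Y)$. With $c(Y)_i:=\sqrt{(\cosh Y)_{ii}}$, the two properties are therefore equivalent to

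$$\operatorname{diag}(\sinh Y)=0,\qquad Yc(Y)=0, \tag{5}$$

$$\operatorname{tr}\cosh Y=1+1/\theta, \tag{6}$$

together with the requirement that $Q$ has first column $q=c(Y)/\|c(Y)\|_2$.

The orthogonal matrices with first column $q$ are $R_q\operatorname{diag}(1,Q')$ with $Q'\in O(d)$. Here $R_q$ is the reflection that exchanges $q$ and the first unit vector, and it depends smoothly on $q>0$. Hence $\mathcal B(\theta I)$ is the product of $O(d)$ and the solution set of (5) and (6).

Put $f(Y):=\operatorname{tr}\cosh Y-n$. In the Frobenius norm,

$$f(Y)\ge\tfrac12\|Y\|^2,\qquad f(Y)=\tfrac12\|Y\|^2+O(\|Y\|^4),$$

and (6) reads $f(Y)=1/\theta-d$. For $\theta=1/d$ this forces $Y=0$, which proves the first claim. For $\theta$ near $1/d$ it forces $Y$ to be near 0.

The linearization of (5) at 0 is $Y\mapsto(\operatorname{diag}Y,Ye)$. It is onto $\mathbb R^{2n}$: matrices with zero diagonal give all sums of two distinct coordinate vectors as $Ye$, and these sums span $\mathbb R^n$ for $n\geq3$. So near 0, the equations (5) define a manifold of dimension $n(n+1)/2-2n=n(n-3)/2$. On this manifold $f$ has a non-degenerate minimum at 0. By the Morse lemma, its small positive level sets are standard spheres of dimension $n(n-3)/2-1$. □

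*Proof of theorem 2.6.* The first claim and (i) follow from lemma 2.4. The case $n=3$ of (iii) follows from lemma 2.5.

By Ehresmann's theorem, all fibres of a proper submersion to a connected manifold are diffeomorphic. The positive diagonal matrices of trace 1 form a convex set, and so do those of trace less than 1. By lemmas 2.8 and 2.7, the restrictions of $\Psi$ and $\Phi$ over these sets are proper submersions. So the diffeomorphism type of $\mathcal B(A)$ is constant on each set, and lemma 2.9 gives (ii) and (iii).

For (iv) we may take $i=1$. The differentials remain onto when $v_1$, respectively $u_1=v_1$, is held fixed. Hence every velocity of $v_1$ extends to a tangent vector of $\mathcal B(A)$, so $v_1:\mathcal B(A)\to S^{d-1}$ is a submersion. Its image is nonempty, open and compact, and $S^{d-1}$ is connected. □

### 2.3 Simplices between ellipsoids

The proofs above use only the signatures of the two forms and the choice of one half of each double cone. Let $\mathcal E\subset\operatorname{int}\mathcal E'$ be solid ellipsoids in $\mathbb R^d$, $d\ge2$, given by $\hat x^\top M\hat x\ge0$ and $\hat x^\top M'\hat x\ge0$ with symmetric $M,M'$. Call a simplex *tight* if its vertices lie on $\partial\mathcal E'$, it contains $\mathcal E$, and all its facets touch $\mathcal E$.

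**Corollary 2.10.** *The eigenvalues of $M^{-1}M'$ are positive numbers $t_0>t_1\ge\dots\ge t_d$. With $n=d+1$ and $\tau=\sum_{k\ge1}\sqrt{t_k/t_0}$, the space of tight simplices with ordered vertices is given by (i)–(iii) of theorem 2.6. If it is nonempty, every point of $\partial\mathcal E'$ is a vertex of a tight simplex.*

*Proof.* Take $X=I$, $L_W=M'$ and $L_H=M^{-1}$. The causal vectors for $M'$ are the positive multiples of $\hat x$ with $x\in\mathcal E'$. Those for $M^{-1}$ are the nonzero affine functions that are non-negative on $\mathcal E$, and the null ones vanish at a point of $\mathcal E$. The equation $I=\sum\hat x_ih_i^\top$ says that the $h_i$ are the barycentric coordinates for the vertices $x_i$. So signed solutions modulo scaling are the tight simplices.

The map $M'$ sends causal vectors to nonzero affine functions that are non-negative on $\mathcal E'$. These are positive on $\mathcal E$, hence timelike. So $K=M^{-1}M'$ maps the cone over $\mathcal E'$ into the cone over $\mathcal E$, and Brouwer's theorem gives an eigenvector as required in lemma 2.3. Finally, for $k\geq1$ the vector $M'(a_0+a_k)=s_0b_0-s_kb_k$ is timelike, so $s_k<s_0$. Now apply theorem 2.6. □

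For balls of radii $r<R$ whose centres have distance $\ell$, the eigenvalues are 1, taken $d-1$ times, and the roots of $r^2t^2-(R^2+r^2-\ell^2)t+R^2$. Then $\tau\le1$ becomes Egan's inequality $\ell^2\le(R-dr)(R+(d-2)r)$.

## 3. NON-NEGATIVE FACTORIZATIONS

### 3.1 Existence

**Corollary 3.1 (Existence).** *If (1) has a solution, then $X$ is admissible and $\tau\le1$, with equality if $n=3$. The converse holds if all null vectors in the row and column spaces of $X$ are non-negative, and then $\mathcal S_+(X)=\mathcal S(X)$. For every $X$ of rank 3 and every $\sigma_H$, problem (1) is solvable for at most one $\sigma_W$.*

*Proof.* The first two claims follow from theorem 2.6. For the last, take a solution at level $\sigma_W$. At any larger level its columns $w_i$ are timelike, so there $\tau<1$ by lemma 2.4. For $n=3$ this excludes a solution. □

So with three sources, the two sparseness parameters cannot be chosen independently. Next we show that the whole manifold of theorem 2.6 can consist of sNMF solutions, whatever the sparseness levels are.

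**Lemma 3.2.** *Let $m,T>n$. For each value of $\tau\in(0,1]$ there is an admissible $X$ with this index whose row and column spaces contain only positive null vectors. The matrices with this property and with $\tau<1$ form an open subset of the matrices of rank $n$.*

*Proof.* The null vectors with $e^\top h=1$ form a round sphere of dimension $T-2$. It contains a positive point because $1<\kappa_H<T$. Since $n<T$, it therefore contains a small round $(n-2)$-sphere of positive points. The linear span of this small sphere has dimension $n$, contains timelike vectors, and has only positive null vectors. Choose $b_0,\dots,b_d$ in it as in (2), choose $a_0,\dots,a_d$ in the same way, and pick the $s_k$ to give the index $\tau$.

By compactness, the null vectors remain positive under small changes of the two subspaces. If $\tau<1$, then $s_0^2$ is a simple eigenvalue of $K$. So the condition of lemma 2.3 and the inequality $\tau<1$ also persist. □

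### 3.2 Indeterminacies

Call a factorization *locally unique* if all nearby factorizations of the same matrix that satisfy the same constraints differ from it only by scaling.

**Theorem 3.3 (Non-uniqueness).** *Let $(W,H)\in\mathcal S_+(X)$.*

*(i) If $W,H>0$, then near $(W,H)$ the set $\mathcal S_+(X)$ is a manifold. Its dimension is $(n-1)(n-2)/2$ if $\tau=1$, and $n(n-3)$ otherwise.*

*(ii) Suppose that for some $k\ge3$ indices the $w_i$ have a common support and the $h_i$ have a common support. Then $(W,H)$ lies on a manifold of solutions of dimension at least $(k-1)(k-2)/2$.*

*In both cases $(W,H)$ is not locally unique.*

*Proof.* (i) Near a positive point, $\mathcal S_+(X)$ and $\mathcal S(X)$ coincide, so theorem 2.6 applies. The dimension is positive because $\tau=1$ when $n=3$.

(ii) Apply theorem 2.6 to the sum of these $k$ terms, and keep the other terms fixed. The vectors of a nearby signed solution lie in the spans of the original ones. So they vanish outside the common supports and are positive on them. Finally, $k(k-3)\ge(k-1)(k-2)/2$ for $k\ge4$. □

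Among all pairs $(W,H)$ that satisfy the sign and sparseness constraints, the positive pairs of full rank have full measure. So for every $n\ge3$ it is the unique factorizations that form a set of measure zero, contrary to the expectation in [9]. The uniqueness theorem for sNMF proved there is not affected, since for $n\ge3$ it assumes a non-negative change of basis.

The product $WH$ is constant along these manifolds. Hence Hoyer's least squares objective has no isolated positive minimizer of full rank either, even modulo scaling and for noisy data.

### 3.3 Uniqueness for other measures

Modulo scaling, a change of basis has $n^2-n$ parameters, and the model imposes $2n$ equations. For $n=3$ these numbers agree, so one would expect isolated solutions. We now show that this expectation fails only for Hoyer's measure.

**Definition 3.4.** *Let $N\ge3$, and let $\varphi$ be a real-analytic function on $(0,\infty)^N$ that is invariant under permutations and positive scaling. A* sparseness cone *is a nonempty connected level set $\Gamma$ of such a function on which $\nabla\varphi\ne0$. It is* of Hoyer type *if $\|x\|_1/\|x\|_2$ is constant on $\Gamma$.*

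**Theorem 3.5 (Uniqueness).** *Let $n=3$, and replace the constraints in (1) by $w_i\in\Gamma_W$ and $h_i\in\Gamma_H$ for two sparseness cones. If both are of Hoyer type, then no factorization of full rank is locally unique. In every other case, almost all $(W,H)\in\Gamma_W^3\times\Gamma_H^3$ are locally unique.*

The proof rests on a characterization of quadrics by triples of tangents, in the spirit of Segre's lemma of tangents [8].

First note that a sparseness cone spans $\mathbb R^N$, because its span is invariant under permutations, has dimension at least 2 and contains a positive vector. By analyticity, no nonempty open part of it lies in a linear hyperplane. In particular, the function $g(x,y):=\langle\nabla\varphi(x),y\rangle$ is nonzero almost everywhere on $\Gamma^2$. Scale invariance gives $g(x,x)=0$.

**Lemma 3.6.** *Suppose that for some $\gamma\ne0$ and all $x,y,z\in\Gamma$,*

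$$g(x,y)\,g(y,z)\,g(z,x)=\gamma\,g(y,x)\,g(z,y)\,g(x,z).$$

*Then $\Gamma$ is of Hoyer type.*

*Proof.* Fix $z$ such that $\psi(x):=g(z,x)/g(x,z)$ is defined and nonzero on a dense open set $U\subset\Gamma$. For $x,y\in U$ the hypothesis reads

$$\psi(x)g(x,y)=\gamma\,\psi(y)g(y,x).$$

The right hand side is linear in $x$. Letting $y$ run through a basis contained in $U$, we find a matrix $B\neq0$ with $\psi(x)\nabla\varphi(x)=Bx$ on $U$. The identity then gives $B=\gamma B^\top$, so $B$ is symmetric or skew-symmetric.

Suppose that $B$ is skew-symmetric. In a local parametrization of $U$ we have $(\partial_jx)^\top Bx=0$. Differentiating shows that $(\partial_jx)^\top B\,\partial_kx$ is symmetric in $j$ and $k$, hence zero. So every $\partial_k(Bx)$ is normal to $\Gamma$, that is, parallel to $Bx$. The normal direction is then locally constant, and an open part of $\Gamma$ lies in a linear hyperplane. This is impossible.

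Hence $\chi(x):=x^\top Bx$ is a nonzero quadratic form, and it vanishes on $\Gamma$ because $g(x,x)=0$. It is irreducible, since otherwise one of its linear factors would vanish on $\Gamma$. Two coprime polynomials cannot both vanish on a hypersurface, so every quadratic form that vanishes on $\Gamma$ is a multiple of $\chi$.

Exchanging $x_i$ and $x_j$ therefore sends $\chi$ to $\pm\chi$. The minus sign would make $x_i-x_j$ a factor. So $\chi$ is a symmetric polynomial, hence a linear combination of $(e^\top x)^2$ and $\|x\|_2^2$, and the claim follows. □

*Proof of theorem 3.5.* A cone of Hoyer type is relatively open in a cone of null vectors, so the first claim follows from theorem 3.3.

For the second claim, note that almost all $(W,H)$ have full rank. Modulo scaling, the nearby factorizations are then $(W(I+V)^{-1},(I+V)H)$, where $V$ is small and has zero diagonal. Put $g_{ij}:=\langle\nabla\varphi_H(h_i),h_j\rangle$ and $c_{ij}:=\langle\nabla\varphi_W(w_i),w_j\rangle$. At $V=0$ the six constraints linearize to

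$$\sum_{j\ne i}g_{ij}V_{ij}=0\quad(i=1,2,3),\qquad \sum_{i\ne j}c_{ji}V_{ij}=0\quad(j=1,2,3).$$

Up to sign, the determinant of this system is

$$\Delta=g_{12}g_{23}g_{31}\,c_{12}c_{23}c_{31}-g_{21}g_{32}g_{13}\,c_{21}c_{32}c_{13}.$$

Where $\Delta\ne0$, the inverse function theorem gives local uniqueness. Since $\Delta$ is analytic on a connected manifold, it is either nonzero almost everywhere or identically zero.

In the latter case, fix $W$ with $c_{ij}\ne0$ for all $i\ne j$. Lemma 3.6 shows that $\Gamma_H$ is of Hoyer type. Fixing $H$ instead shows the same for $\Gamma_W$. □

For example, take $\varphi(x)=\|x\|_p/\|x\|_2$ with $1<p<\infty$ and $p\ne2$, the generalization mentioned in [9]. Modulo scaling, $e$ is a strict global extremum of $\varphi$ on the closed orthant, and it is non-degenerate. So the nonempty level sets at nearby values other than $\varphi(e)$ are sparseness cones.

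None of them is of Hoyer type. Otherwise, comparing gradients would give equations $x_i^{p-1}=\alpha+\beta x_i$ at each point of the cone. These allow at most two distinct coordinates, so the cone would lie in finitely many hyperplanes. At these levels, therefore, replacing the 1-norm by such a $p$-norm restores local uniqueness for almost all triples of sources and mixing columns.

## 4. EXAMPLES

Let $X\ge0$ have constant row sums and constant column sums, with ordinary singular values $\rho_0\ge\dots\ge\rho_d>0$. Then (2) holds with $a_0$ and $b_0$ proportional to $e$, and

$$\tau=\frac{\rho_1+\dots+\rho_d}{\rho_0\sqrt{(m/\kappa_W-1)(T/\kappa_H-1)}}.$$

Now take $m=T=n$ and $\kappa_W=\kappa_H=n-1$. By the Schwarz inequality all null vectors are non-negative, so $\mathcal S_+=\mathcal S$. With $J:=ee^\top$, the matrix

$$X_t:=(n-1)^2J/n+t\,(I-J/n),\qquad 0<t<n-1,$$

is positive and has index $t$.

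For $t>1$ it has no sNMF, although each of its rows and columns is less sparse than prescribed.

For $t=1$ the solutions are, up to scaling, $X_1=(J-Q^\top)(J-Q)$ with $Q$ orthogonal and $Qe=e$. For $n=3$, one circle of solutions joins the two factorizations

$$\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}^2=\frac19\begin{pmatrix}4&1&1\\1&4&1\\1&1&4\end{pmatrix}^2 .$$

For $t<1$ and $n=4$, let $f_1,f_2,f_3$ be an orthonormal basis of the Euclidean complement of $e$ with entries $\pm\frac12$. For $x_1,x_2,x_3>0$, the matrices

$$W=\tfrac34J+\sum_kx_kf_kf_k^\top,\qquad H=\tfrac34J+\sum_k\frac t{x_k}f_kf_k^\top$$

solve (1) exactly when $\sum x_k^2=3$ and $\sum x_k^{-2}=3/t^2$. These two equations define a closed curve that shrinks to a point as $t\to1$. It is the factor $S^1$ of theorem 2.6. The factor $O(3)$ acts by $(W,H)\mapsto(QW,HQ^\top)$, again with $Qe=e$.

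## 5. CONCLUSION

A single spectral index decides whether the two sparseness constraints of sNMF can be met by signed factors, and it determines the manifold of all such factors. With three or more sources, the constraints never isolate a positive factorization. For three sources this is a consequence of Poncelet's porism, and it is specific to the ratio of the 1-norm and the 2-norm.

For general data, the sign constraints cut a subset out of this manifold. We have not classified that subset, and there our existence condition is only necessary. Theorem 3.3 shows that any uniqueness theorem for exact sNMF of rank $n\geq3$ must rely on zeros in the factors, and that no three components may share both supports.
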